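# EXACT ALMOST SURE RATES FOR MONTE CARLO APPROXIMATIONS TO NON-UNIQUE BAYESIAN ACTIONS: SMOOTH AND POLYNOMIAL LOSSES

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A Bayesian action, not necessarily unique, is approximated consistently by minimizing a Monte Carlo average of size $m$. We study the almost sure rate of the excess posterior expected loss under second moment conditions. If the loss is twice continuously differentiable and all Bayesian actions are interior and nondegenerate, there are exactly three possibilities: the upper envelope of the excess has order $m^{-1}\log\log m$, it has order $m^{-1}\log\log\log m$, or the excess is eventually zero. The constants are explicit. With no condition on the Hessian, we also treat smooth losses with finitely many minima of finite order and polynomial losses with any compact set of minima, on semialgebraic action spaces. For these we find the exact power of $m$ whenever the rate is not polynomially faster than $m^{-1}$. If, in addition, a geometric constant is finite, we find the exact logarithmic factor and the upper limit.

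Keywords: convergence rate; law of the iterated logarithm; non-unique minimizer; posterior expected loss; semialgebraic set.

## 1. Introduction

Posterior expected losses can seldom be computed in closed form, and importance sampling is a standard way to approximate them (Kloek and van Dijk, 1978). Let $\Pi$ be a prior distribution for $\theta$, $l_x(\theta)$ the likelihood of the data $x$, and $\mathrm M_x=\int l_x\,d\Pi$. Let $L(\theta,a)\ge0$ be the loss of an action $a$ in a closed set $\mathcal A\subset\mathbf R^p$. Draw $\omega=(\theta_1,\theta_2,\dots)$ i.i.d. from a distribution $H$ that dominates $\Pi$, put $w=l_x\,d\Pi/dH$, and define

$$\rho(a)=\int L(\theta,a)w(\theta)\,dH(\theta),\qquad \rho_m(a)=\frac1m\sum_{i=1}^mL(\theta_i,a)w(\theta_i).$$

The posterior expected loss is $r=\rho/\mathrm M_x$, and its minimizers form the set $\mathcal A^*$ of Bayesian actions. Let $\rho^*$ and $r^*$ be the minimum values. The Monte Carlo approximation $a_m$ is any minimizer of $\rho_m$. We measure its error by $\Delta(a_m)$, where

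$$\Delta(a)=\rho(a)-\rho^*=\mathrm M_x[r(a)-r^*].$$

Without assuming uniqueness, Shao (1988, Theorem 3) proved that almost surely

$$\Delta(a_m)=o\big(m^{-1/2}(\log\log m)^{1/2}\big).\tag{1.1}$$

He required a twice differentiable loss, a positive definite Hessian of $\rho$ at each Bayesian action, and an iterated logarithm bound on the boundary of $\mathcal A^*$. These conditions force $\mathcal A^*$ to be finite, so the argument of his Theorem 4 already gives $O(m^{-1}\log\log m)$. Two questions remain: what the true rate is, and what happens without the Hessian condition.

The same procedure is called sample average approximation in optimization, where Shapiro (1991) obtained the limiting distribution of the optimal value. The closest work on almost sure rates is that of Banholzer, Fliege and Werner (2022), extended to nonsmooth losses by Nguyen, Westerhout and Guo (2026). For non-unique minimizers they give upper bounds of iterated logarithm type. Laws of the iterated logarithm (LIL) for M-estimators with a single limit were proved by He and Wang (1995); see also Arcones (1997). For non-unique Fréchet means, Blanchard and Jaffe (2022) found the exact tolerance needed to recover all the minimizers, which is a first order question. Watanabe (2009) used real algebraic geometry to obtain distributional limits in degenerate models. We know of no earlier determination of the exact almost sure rate of $\Delta(a_m)$ when the Bayesian actions have different loss functions.

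In this note we show that the rate can be decided by rare sample sizes at which several Bayesian actions nearly tie. At such times a random walk is close to a thin cone. Cones of codimension at most one produce the factor $\log\log m$, cones of codimension two produce $\log\log\log m$, and cones of higher codimension contribute nothing. The role of dimension goes back to Dvoretzky and Erdős (1951) and Spitzer (1958). A triple logarithm also occurs in the law of Erdős and Taylor (1960) for the returns of a planar walk.

Section 2 introduces two classes of losses and the necessary lemmas. Section 3 improves (1.1) by a power of $m$ for both classes, and shows that this power is exact unless the rate is polynomially faster than $m^{-1}$. Section 4 gives exact upper limits in that range, under a finiteness condition. In particular, Theorem 3 determines the rate completely in the setting of (1.1), provided that the weighted loss differences between Bayesian actions have finite variance.

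We assume throughout that $0<\mathrm M_x<\infty$, that $\rho$ is finite, that $\mathcal A^*$ is nonempty and compact, and that for almost all $\omega$, $a_m$ exists for large $m$ and

$$\operatorname{dist}(a_m,\mathcal A^*)\to0.\tag{1.2}$$

Theorems 1 and 2 of Shao (1988) establish (1.2) for wide classes of bounded and unbounded losses. The letter $C$ denotes positive constants that may change from line to line.

## 2. Preliminaries

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semialgebraic if its graph is. We consider losses satisfying one of the following conditions.

**Condition (S).** $\mathcal A^*=\{a_1^*,\dots,a_N^*\}$, the intersection of $\mathcal A$ with some ball about each $a_j^*$ is semialgebraic, and the following hold for an integer $\nu\ge2$.

(1) For almost all $\theta$, $L(\theta,\cdot)$ is $\nu$ times continuously differentiable on a fixed neighborhood of $\mathcal A^*$ in $\mathbf R^p$. Its derivatives of order $\nu$ are bounded there by $F(\theta)$, where $\int Fw\,dH<\infty$.

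(2) The functions $[L(\cdot,a_j^*)-L(\cdot,a_1^*)]w$ and $\partial_a^\alpha L(\cdot,a_j^*)w$, $1\le|\alpha|<\nu$, belong to $L^2(H)$.

(3) $\Delta(a)\ge C^{-1}\operatorname{dist}(a,\mathcal A^*)^\nu$ for $a\in\mathcal A$ near $\mathcal A^*$.

For interior Bayesian actions, the hypotheses of (1.1) give (S) with $\nu=2$, except for the square integrability of the differences in (2). That holds, for example, if $L$ is bounded and $w\in L^2(H)$. Larger values of $\nu$ allow singular Hessians.

**Condition (F).** $\mathcal A$ is semialgebraic and $L(\theta,a)=\sum_jY_j(\theta)f_j(a)$ is a finite sum, where each $f_j$ is continuous and semialgebraic and $Y_jw\in L^2(H)$.

Condition (F) covers all losses that are polynomial in $a$ with square integrable weighted coefficients. It imposes no growth condition, and $\mathcal A^*$ may be infinite and have singularities.

Both conditions lead to the same representation.

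**Lemma 1.** Assume (S) or (F). There are a compact semialgebraic neighborhood $\mathcal B$ of $\mathcal A^*$ in $\mathcal A$ and continuous semialgebraic maps $g:\mathcal B\to[0,\infty)$ and $\phi:\mathcal B\to\mathbf R^D$, with $\{g=0\}=\mathcal A^*$, such that

$$L(\theta,a)w(\theta)=Y(\theta)+g(a)[1+U(\theta,a)]+\langle Z(\theta),\phi(a)\rangle,\qquad a\in\mathcal B.\tag{2.1}$$

Here $Z$ has mean zero and identity covariance under $H$, $\int U(\theta,a)\,dH\to0$ as $g(a)\to0$, and for almost all $\omega$,

$$\lim_{\eta\downarrow0}\limsup_{m\to\infty}\sup_{g(a)\le\eta}\Big|\frac1m\sum_{i=1}^mU(\theta_i,a)\Big|=0.\tag{2.2}$$

**Proof.** Under (F), let $\mathcal B$ be the intersection of $\mathcal A$ with a large closed ball. Take $Y=\rho^*$, $g=\Delta$ and $U=0$. Let the components of $Z$ be an orthonormal basis of the span of the centered functions $Y_jw$.

Under (S), let $\mathcal B$ be the intersection of $\mathcal A$ with small disjoint closed balls about the $a_j^*$. Let $g(a_j^*+v)$ be the Taylor polynomial of degree $\nu$ of $\Delta$ at $a_j^*$. By (3), $g(a_j^*+v)\ge C^{-1}\|v\|^\nu$ on $\mathcal B$ if the balls are small, and $\Delta/g\to1$ as $v\to0$.

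Take $Y=L(\cdot,a_1^*)w$. The centered Taylor terms of $Lw-Y$ of degree less than $\nu$ have coefficients in $L^2(H)$. An orthonormal basis of their span puts these terms in the form $\langle Z,\phi\rangle$. Define $U$ by (2.1), with $U=0$ on $\mathcal A^*$. By Taylor's theorem, the sample mean of $gU$ at $a_j^*+v$ is bounded in absolute value by

$$C\|v\|^\nu\max_{|\alpha|=\nu}\ \sup_{\|v'\|\le\|v\|}|\partial^\alpha\rho_m(a_j^*+v')-\partial^\alpha\rho(a_j^*)|.$$

The uniform strong law for dominated continuous functions on a compact set (Jennrich, 1969) now gives (2.2). □

Write $S_m=\sum_{i\le m}Z(\theta_i)$ and $\bar Z_m=S_m/m$. For $c=0,1,2$, put

$$t_c(m)=\big(2\lambda_c(m)/m\big)^{1/2},\qquad \lambda_0(m)=\lambda_1(m)=\log\log m,\qquad\lambda_2(m)=\log\log\log m.$$

The LIL gives $\limsup\|\bar Z_m\|/t_1(m)\le1$ almost surely. We compare $\Delta(a_m)$ with the deterministic function

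$$e(z)=\max\{g(a):a\text{ minimizes }g+\langle z,\phi\rangle\text{ over }\mathcal B\},\qquad z\in\mathbf R^D.$$

This function is often discontinuous. The familiar monotonicity argument for penalized minimization nevertheless gives stable bounds, at the cost of a small dilation.

**Lemma 2.** Assume (S) or (F), and fix $s>1$. For almost all $\omega$ there is an $\eta>0$ such that, for all large $m$,

$$\Delta(a_m)\le s\,e(s\bar Z_m),\tag{2.3}$$

$$\Delta(a_m)\ge s^{-1}e(z)-C\|\bar Z_m-\sigma z\|\qquad\text{for all }\|z\|\le\eta,\ \sigma\ge s.\tag{2.4}$$

**Proof.** Let $a'$ attain $e(z)$. Comparison with a point of $\mathcal A^*$ gives $g(a')\le C\|z\|$. By (1.2), $a_m\in\mathcal B$ for large $m$ and $g(a_m)\to0$. Fix $\varepsilon>0$. For small $z$ and large $m$, (2.2) and the inequality $\rho_m(a_m)\le\rho_m(a')$ give

$$(1-\varepsilon)g(a_m)-(1+\varepsilon)e(z)\le\langle\bar Z_m,\phi(a')-\phi(a_m)\rangle.$$

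The minimality of $a'$ gives $\langle z,\phi(a')-\phi(a_m)\rangle\le g(a_m)-e(z)$. Since $\phi$ is bounded, it follows that for every $\sigma>0$,

$$(1-\varepsilon-\sigma)g(a_m)\le(1+\varepsilon-\sigma)e(z)+C\|\bar Z_m-\sigma z\|.$$

Also $|\Delta(a_m)-g(a_m)|\le\varepsilon g(a_m)$ for large $m$. Choose $\varepsilon$ small in terms of $s$. Then $\sigma=1/s$ and $z=s\bar Z_m$ give (2.3), and $\sigma\ge s$ gives (2.4). □

We next describe $e$ near the origin. A *cone* is a set invariant under multiplication by positive numbers. The empty set has infinite codimension and is at infinite distance from every point.

For $0\le c\le D$, a *$c$-sheet* with constant $K$, radius $\varrho\in(0,\infty]$ and center $\Psi(0)$ is the image of $\{v\in\mathbf R^{D-c}:\|v\|<\varrho\}$ under a map $\Psi$ into $\mathbf R^D$ satisfying

$$K^{-1}\|v-v'\|\le\|\Psi(v)-\Psi(v')\|\le K\|v-v'\|.$$

Translations and dilations preserve $K$, and a dilation multiplies the radius by its factor. Any point of a sheet of infinite radius can serve as its center.

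We use four known facts; see Bochnak, Coste and Roy (1998) and van den Dries and Miller (1996).

(G1) Sets defined from semialgebraic sets by first order formulas are semialgebraic. The dimension of a semialgebraic set equals its Hausdorff dimension and the dimension of its closure. If nonempty, the set contains a semialgebraic analytic submanifold of that dimension.

(G2) In a semialgebraic family of nonnegative functions of $t>0$, each member either vanishes for small $t$ or is asymptotic, as $t\downarrow0$, to a positive multiple of a rational power of $t$. Only finitely many powers occur.

(G3) A bounded semialgebraic set of codimension at least $c$ is covered by finitely many $c$-sheets of infinite radius. Indeed, it is a finite union of Lipschitz graphs in suitable coordinates (Kurdyka, 1992), and Lipschitz maps extend to the whole space.

(G4) (Wing lemma; Bochnak, Coste and Roy, Section 9.7.) Let $A$ be semialgebraic, and let $M\subset\bar A\setminus A$ be a nonempty semialgebraic analytic submanifold. There are a nonempty open subset $V$ of $M$ and an analytic map on $(-1,1)\times V$ that sends $(0,v)$ to $v$ and sends $(0,1)\times V$ into $A$.

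For $h\ne0$ and rational $\alpha>0$, define

$$q(h)=\liminf_{t\downarrow0,\ h'\to h}\frac{\log e(th')}{\log t},\qquad J_\alpha(h)=\limsup_{t\downarrow0,\ h'\to h}\frac{e(th')}{t^\alpha},$$

where $\log0=-\infty$.

**Lemma 3.** The function $q$ takes finitely many values, each either infinite or rational and greater than one. Its level sets are semialgebraic cones. The value $J_\alpha(h)$ is zero if $\alpha<q(h)$, finite if $\alpha=q(h)$, and infinite if $\alpha>q(h)$.

**Proof.** The function $e$ is bounded and semialgebraic. Let $a'$ attain $e(z)$, and let $a^*$ be a Bayesian action nearest to $a'$. Then

$$e(z)\le\|z\|\,\|\phi(a')-\phi(a^*)\|.\tag{2.5}$$

As $z\to0$, we have $g(a')\to0$ and hence $a'-a^*\to0$. Thus $e(z)=o(\|z\|)$.

Apply (G2) to the family $t\mapsto\sup_{\|h'-h\|<\varepsilon}e(th')$, giving the power $\infty$ to a member that vanishes near zero. The powers exceed one, belong to a finite set, and do not decrease as $\varepsilon\downarrow0$. They therefore equal $q(h)$ for small $\varepsilon$. This proves the assertions about the values of $q$ and $J_\alpha$. Finally, $\{q<\alpha\}=\{J_\alpha=\infty\}$ is a semialgebraic cone for each rational $\alpha$. □

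Define

$$\gamma=\text{the least value taken by }q\text{ on a set of codimension at most two},$$

with $\gamma=\infty$ if $D=0$. The cone $W_*=\{q<\gamma\}$ has codimension at least three. If $\gamma<\infty$, put

$$W(u)=\{h\ne0:J_\gamma(h)>u\|h\|^\gamma\},\qquad\kappa_c=\inf\{u\ge0:\operatorname{codim}W(u)>c\},\quad c=1,2.$$

Thus $\kappa_c$ is the supremum of $J_\gamma$ on the unit sphere when cones of codimension greater than $c$ are ignored, and $0\le\kappa_1\le\kappa_2\le\infty$. If $\kappa_c<\infty$, then $W(\kappa_c)=\bigcup_nW(\kappa_c+1/n)$ has codimension greater than $c$.

**Lemma 4.** (a) If $\gamma=\infty$, there is a $\delta>0$ such that $e(z)=0$ for all small $z$ with $\operatorname{dist}(z,W_*)\ge\|z\|^{1+\delta}$.

In the remaining parts, let $\gamma<\infty$.

(b) There is a $\beta>0$ such that $e(z)\le Cd^{-\beta}\|z\|^\gamma$ whenever $0<d\le1$, $\|z\|\le1$ and $\operatorname{dist}(z,W_*)\ge d\|z\|$.

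(c) For each $u\ge0$ there is a $\delta>0$ such that $e(z)\le(u+\|z\|^\delta)\|z\|^\gamma$ for all small $z$ with $\operatorname{dist}(z,W(u))\ge\|z\|^{1+\delta}$. Moreover, $\kappa_2>0$.

(d) Suppose that $W(u)$ has codimension $c\le2$, and let $s>1$. For small $t>0$ there are $c$-sheets $\Gamma_t$, with a common constant and a common finite radius, such that $e(th)>u(t/s)^\gamma$ for all $h\in\Gamma_t$. As $t\downarrow0$, their centers converge to a point of norm less than one.

**Proof.** For a cone $W$, let $\Sigma_d(W)$ be the compact set of unit vectors at distance at least $d$ from $W$.

(b) The function $J_\gamma$ is finite on $\Sigma_d(W_*)$. By compactness, the supremum of $t^{-\gamma}e(th)$ over $0<t\le1$ and $h\in\Sigma_d(W_*)$ is finite. It is a monotone semialgebraic function of $d$, so (G2) bounds it by $Cd^{-\beta}$.

(c) We have $J_\gamma\le u$ on $\Sigma_d(W(u))$. By compactness, there is a $t'>0$ such that $e(th)\le(u+d)t^\gamma$ for all $h$ in this set and $0<t<t'$. The largest such $t'\le1$ is a positive semialgebraic function of $d$. By (G2), for some $\delta>0$ it exceeds $d^{1/\delta}$ for all small $d$. Taking $d=\|z\|^\delta$ proves the bound.

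If $\kappa_2=0$, the closure of $W(0)$ has codimension at least three, and the bound gives $q\ge\gamma+\delta$ outside it. This contradicts the definition of $\gamma$.

(a) By the proof of Lemma 3, $q(h)=\infty$ means that $e(th')=0$ for all small $t$ and all $h'$ near $h$. Repeat the proof of (c) with $\Sigma_d(W_*)$ and the property $e(th)=0$.

(d) Choose a semialgebraic analytic submanifold $M$ of dimension $D-c$ in $W(u)\cap\{1/s<\|h\|<1\}$. Let

$$A=\{(t,h):t>0,\ e(th)>u(t/s)^\gamma\}.$$

Then $\{0\}\times M\subset\bar A\setminus A$. Write the map from (G4) as $(T(\tau,v),\Phi(\tau,v))$, where $v$ ranges over a coordinate ball of $M$.

Factor $T=\tau^jT_1$, where $j\ge1$ and $T_1(0,\cdot)$ is not identically zero. Since $T>0$ for $\tau>0$, there is a $v_0$ with $T_1(0,v_0)>0$. Near $(0,v_0)$, replace the coordinate $\tau$ by $\tau T_1^{1/j}$, so that $T=\tau^j$. As $t\downarrow0$, the maps $\Phi(t^{1/j},\cdot)$ converge with their first derivatives to the embedding $\Phi(0,\cdot)$. They are therefore uniformly bi-Lipschitz on a small ball about $v_0$. Let $\Gamma_t$ be the image of that ball. □

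The last three lemmas concern the walk $S_m$ and use only its second moments. The Fourier smoothing in the next proof is classical (cf. Stone, 1965).

**Lemma 5.** There is an $R_0\ge1$ with the following properties. Let $\Gamma$ be a $c$-sheet with constant $K$.

(a) For $m\ge1$ and $R\ge1$, $\Pr\{\operatorname{dist}(S_m,\Gamma)\le R\}\le C(R/\sqrt m)^c$.

(b) Suppose that $\Gamma$ has radius at least $\sqrt m$ and center of norm at most $\sqrt m$. For $m\ge m_0$ and $R_0\le R\le\sqrt m$,

$$\Pr\{\operatorname{dist}(S_m,\Gamma)\le R,\ \|S_m\|\le(K+2)\sqrt m\}\ge C^{-1}(R/\sqrt m)^c.$$

The constants $C$ and $m_0$ depend only on $K$ and the law of $Z$.

**Proof.** On some ball about zero, the characteristic function of $Z$ has modulus at most $\exp(-\|\cdot\|^2/4)$. Let $f$ be a Schwartz function whose Fourier transform is supported in this ball. Fourier inversion and dominated convergence give, uniformly in $y$,

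$$m^{D/2}Ef(S_m-y)=(2\pi)^{-D/2}\exp\big(-\|y\|^2/(2m)\big)\int f+o(1).$$

Choose a real Schwartz function $\psi$ with $\psi(0)\ne0$ and Fourier transform supported in the ball of half the radius. Apply the formula first to $f=\psi^2$. Then apply it to $f=(R_0^2-\|\cdot\|^2)\psi^2$, where $R_0$ is so large that $\int f>0$. The first function is nonnegative and positive near zero. The second is nonpositive outside the ball of radius $R_0$. Covering and packing balls gives

$$\Pr\{\|S_m-y\|\le R\}\le C(R/\sqrt m)^D\qquad(R\ge1),\tag{2.6}$$

$$\Pr\{\|S_m-y\|\le R\}\ge C^{-1}(R/\sqrt m)^D\qquad(R_0\le R\le\sqrt m),\tag{2.7}$$

where (2.7) holds for large $m$ and $\|y\|\le(K+1)\sqrt m$.

In (b), $\Gamma$ contains at least $C^{-1}(\sqrt m/R)^{D-c}$ points that are $3R$-separated and have norm at most $(K+1)\sqrt m$. Summing (2.7) over them proves (b).

For (a), we may assume that $m\ge2$ and $R\le\sqrt m$. First consider bounded i.i.d. summands with nonsingular covariance, for which (2.6) holds after an affine change of variables. Split the sum into halves. If the sum deviates from its mean by $u$, then one half deviates by at least $u/2$. Hoeffding's inequality for that half and (2.6) for the other give

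$$\Pr\{\|S_m-y\|\le R\}\le C(R/\sqrt m)^D\exp\big(-\|y-ES_m\|^2/(Cm)\big).$$

In each cube of side $\sqrt m$, the $R$-neighborhood of $\Gamma$ is covered by $C(\sqrt m/R)^{D-c}$ balls of radius $R$. Summing over a grid of cubes proves (a) in this case.

In general, choose $A$ such that $\Pr\{\|Z\|\le A\}\ge3/4$ and the conditional covariance of $Z$ given $\|Z\|\le A$ is nonsingular. Condition on the indices and values of the summands of norm greater than $A$. Except with probability at most $\exp(-m/8)$, at least $m/2$ summands remain. Apply the bounded case to them and to a translate of $\Gamma$. □

**Lemma 6.** Let $W$ be a semialgebraic cone.

(a) If $\operatorname{codim}W\ge3$, then almost surely $\operatorname{dist}(S_m,W)>\sqrt m/(\log m)^2$ for all large $m$.

(b) If $\operatorname{codim}W\ge2$, $\delta>0$ and $s>1$, then almost surely, for all large $m$,

$$\operatorname{dist}(S_m,W)\le m^{1/2-\delta}\quad\text{implies}\quad\|\bar Z_m\|\le s\,t_2(m).$$

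**Proof.** We use the classical comparison of a hitting probability with an expected occupation time. Let $n=2^k$, and put $c=3$ in (a) and $c=2$ in (b).

Eventually $\|S_m\|\le m$. Hence, for $n\le m<2n$, only the part of $W$ in the ball of radius $4n$ matters. By (G3) and dilation, this part is covered by $c$-sheets of infinite radius whose number and constant do not depend on $n$. It suffices to bound the probability of a violation for one such sheet $\Gamma$ by a sequence summable in $k$.

(a) Put $R=2\sqrt n/(\log n)^2$. Let $\tau$ be the first $m\in[n,2n)$ with $\operatorname{dist}(S_m,\Gamma)\le R$, with $\tau=\infty$ if there is none. Let $I$ count the $m\in[n,3n]$ with this property.

Lemma 5(a) gives $EI\le Cn(R/\sqrt n)^3$. The strong Markov property and Lemma 5(b), applied at the times $\tau+j$ with $R^2\le j\le2R^2$, give $EI\ge C^{-1}R^2\Pr\{\tau<\infty\}$. Thus $\Pr\{\tau<\infty\}\le CR/\sqrt n\le Ck^{-2}$.

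(b) We may assume that $\delta<1/2$. Put $R=(2n)^{1/2-\delta}$ and $b_m=mt_2(m)$, and fix $1<s''<s'<s$. Let $\tau$ be the first $m\in[n,2n)$ with $\operatorname{dist}(S_m,\Gamma)\le R$ and $\|S_m\|>sb_m$. Let $I$ count the $m\in[n,3n]$ with $\operatorname{dist}(S_m,\Gamma)\le R$ and $\|S_m\|>s'b_m$.

For $R^2\le j\le n^{1-\delta}$, we have $b_{\tau+j}/b_\tau\to1$ and $\sqrt j/b_\tau\to0$ uniformly. By Lemma 5(b), given the past at a finite $\tau$, the time $\tau+j$ is counted with probability at least $C^{-1}R^2/j$. Summing over $j$ gives

$$EI\ge C^{-1}R^2k\,\Pr\{\tau<\infty\}.\tag{2.8}$$

For the upper bound we use a case of the Fuk–Nagaev inequality of Einmahl and Li (2008, Section 3). If $X_1,\dots,X_m$ are independent centered vectors in $\mathbf R^D$ with covariances at most the identity, then for $\varepsilon,y>0$,

$$\Pr\Big\{\max_{j\le m}\Big\|\sum_{i\le j}X_i\Big\|\ge2\sqrt{Dm}+y\Big\}\le\exp\Big(-\frac{y^2}{(2+\varepsilon)m}\Big)+\frac{C_\varepsilon}{y^3}\sum_{i\le m}E\|X_i\|^3.$$

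Apply this to the centered variables $Z(\theta_i)1_{\{\|Z(\theta_i)\|\le\sqrt n\}}$. Centering changes the sums by $O(\sqrt n)=o(b_m)$. Since $s''>1$, there is a $\beta>1$ such that, for large $k$, $n\le m\le3n$ and $j\le m$,

$$\Pr\{\|S_j\|>s''b_m\}\le C(\log k)^{-\beta}+\varepsilon_k,\tag{2.9}$$

where

$$\varepsilon_k=3n\Pr\{\|Z\|>\sqrt n\}+Cn^{-1/2}E\big[\|Z\|^31_{\{\|Z\|\le\sqrt n\}}\big].$$

The finite second moment implies that $\sum_k\varepsilon_k<\infty$.

Fix an integer $l$ with $s'(1-1/l)>s''$. Split $S_m$ into sums $S^{(1)},\dots,S^{(l)}$ over blocks of nearly equal length. Since $\sum_i(S_m-S^{(i)})=(l-1)S_m$, the inequality $\|S_m\|>s'b_m$ implies that $\|S_m-S^{(i)}\|>s''b_m$ for some $i$. For each $i$, condition on $S_m-S^{(i)}$ and apply Lemma 5(a) to $S^{(i)}$. Together with (2.9), this yields

$$EI\le CR^2\big[(\log k)^{-\beta}+\varepsilon_k\big].$$

By (2.8), $\Pr\{\tau<\infty\}\le Ck^{-1}[(\log k)^{-\beta}+\varepsilon_k]$, which is summable. □

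**Lemma 7.** Let $c\le2$ and $s>1$. Let $\Gamma^{(n)}$ be deterministic $c$-sheets with a common constant and radius, whose centers $h_n$ converge to a point $h$ with $\|h\|<1$. Almost surely, for infinitely many $n$,

$$\operatorname{dist}\big(S_m,\ nt_c(n)\Gamma^{(n)}\big)\le R_0\quad\text{for some }m\in[n,sn].\tag{2.10}$$

**Proof.** We may assume that $s<2$. Put $\varepsilon=(s-1)/2$ and $b_n=nt_c(n)$, and choose $\|h\|<\alpha<\sqrt\beta<1$. We first show that for large $n$,

$$\inf_{\|y\|\le\alpha b_n}\Pr\{\|S_n-y\|\le\sqrt{\varepsilon n}\}\ge\exp(-\beta\lambda_c(n)).\tag{2.11}$$

We adapt the blocking argument of de Acosta (1983). For a large constant $A$, divide the $n$ steps into $B=\lfloor2\lambda_c(n)/A^2\rfloor$ blocks of length $l$ or $l+1$, where $l=\lfloor n/B\rfloor$. Require the walk to be within $\sqrt l$ of $iy/B$ after the $i$th block, for every $i$.

Given success so far, the next block sum divided by $\sqrt l$ must lie in a unit ball whose center has norm at most $\alpha A+2$. The central limit theorem holds uniformly over these balls. If $A$ and then $n$ are large, the conditional probability is at least

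$$C^{-1}\exp\big(-(\alpha A+3)^2/2\big)\ge\exp(-\beta A^2/2),$$

where $C$ depends only on $D$. Multiplying over the blocks proves (2.11), since $l=o(n)$.

Next, condition on the first $n$ steps and suppose that $\|S_n-b_nh_n\|\le\sqrt{\varepsilon n}$. Let $I$ count the $j\in[\varepsilon n,2\varepsilon n]$ with $\operatorname{dist}(S_{n+j},b_n\Gamma^{(n)})\le R_0$. The radius of the dilated sheet exceeds $\sqrt n$ for large $n$. Lemma 5 and the Markov property give

$$EI\ge C^{-1}n^{1-c/2},\qquad EI^2\le C\,EI\sum_{j=1}^nj^{-c/2}.$$

Hence $\Pr\{I>0\}\ge(EI)^2/EI^2\ge\pi_n$, where $\pi_n=1/C$ if $c\le1$ and $\pi_n=1/(C\log n)$ if $c=2$.

Finally, take $n_k=\lfloor\exp\{k(\log k)^{1-\beta}\}\rfloor$. The ratio $n_k/n_{k-1}$ grows faster than $\log\log n_k$, so the LIL gives $\|S_{2n_{k-1}}\|=o(\sqrt{n_k})$ almost surely. Apply (2.11) to the steps between $2n_{k-1}$ and $n_k$, with $y=b_{n_k}h_{n_k}-S_{2n_{k-1}}$. Almost surely, for large $k$, the conditional probability of (2.10) at $n=n_k$, given the first $2n_{k-1}$ steps, is at least

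$$\pi_{n_k}\exp(-\beta\lambda_c(n_k))\ge\frac1{Ck\log k}.$$

This event depends only on the first $2n_k$ steps. The series diverges, and Lévy's conditional Borel–Cantelli lemma completes the proof. □

## 3. Order of convergence of Monte Carlo approximations

The first theorem identifies the power of $m$. By Lemma 3, $\gamma$ is either infinite or a rational number greater than one.

**Theorem 1.** Assume (S) or (F). The following hold for almost all $\omega$.

(i) If $\gamma=\infty$, then $a_m\in\mathcal A^*$ for all large $m$.

(ii) If $\gamma<\infty$, then $\Delta(a_m)=O\big(m^{-\gamma/2}(\log m)^B\big)$ for a nonrandom $B$.

(iii) If $\gamma\le2$, then $\limsup_{m\to\infty}m^{\gamma/2}\Delta(a_m)=\infty$, and consequently

$$\limsup_{m\to\infty}\frac{\log[r(a_m)-r^*]}{\log m}=-\frac\gamma2.$$

**Remark.** In every case (1.1) is improved by a power of $m$, without a Hessian condition or a condition on the boundary of $\mathcal A^*$. For $2<\gamma<\infty$ we assert only the upper bound, which is then polynomially smaller than $m^{-1}$.

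**Proof.** Put $z_m=2\bar Z_m$. By Lemma 6(a) and the LIL, for large $m$,

$$\operatorname{dist}(z_m,W_*)\ge\|z_m\|/(\log m)^3.$$

Parts (i) and (ii) now follow from (2.3) and Lemma 4(a) and (b).

Let $\gamma\le2$. We claim that if $u>0$ and $W(u)$ has codimension $c\le2$, then almost surely

$$\limsup_{m\to\infty}\Delta(a_m)/t_c(m)^\gamma\ge u.\tag{3.1}$$

Fix $s>1$, and take the sheets $\Gamma_t$ from Lemma 4(d). Apply Lemma 7 with $\Gamma^{(n)}=\Gamma_t$, where $t=t_c(n)/s^2$. For infinitely many $n$ there are $m\in[n,sn]$ and $h\in\Gamma_t$ such that $\|S_m-nt_c(n)h\|\le2R_0$.

Set $z=th$ and $\sigma=s^2n/m$. Then $z\to0$, $\sigma\ge s$ and $\|\bar Z_m-\sigma z\|\le2R_0/m$. Since $t_c(n)\ge t_c(m)$, (2.4) gives

$$\Delta(a_m)\ge us^{-1-3\gamma}t_c(m)^\gamma-C/m$$

for infinitely many $m$. As $\gamma\le2$, the last term is $o(t_c(m)^\gamma)$. Letting $s\downarrow1$ along a sequence proves (3.1).

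By Lemma 4(c), $\kappa_2>0$. Thus (3.1) applies to any $u\in(0,\kappa_2)$, which proves (iii). □

## 4. Exact convergence rates

We now determine the logarithmic factor and the constant.

**Theorem 2.** Assume (S) or (F), and suppose that $\gamma\le2$ and $\kappa_2<\infty$.

(i) If $\kappa_1>0$, then for almost all $\omega$,

$$\limsup_{m\to\infty}\Big(\frac m{2\log\log m}\Big)^{\gamma/2}[r(a_m)-r^*]=\frac{\kappa_1}{\mathrm M_x}.$$

(ii) If $\kappa_1=0$, then for almost all $\omega$,

$$\limsup_{m\to\infty}\Big(\frac m{2\log\log\log m}\Big)^{\gamma/2}[r(a_m)-r^*]=\frac{\kappa_2}{\mathrm M_x}>0.$$

**Proof.** For $0<u<\kappa_1$, the codimension of $W(u)$ is at most one. If $\kappa_1=0$ and $0<u<\kappa_2$, it is exactly two. Both lower bounds therefore follow from (3.1).

For the upper bounds, fix $s>1$ and put $z_m=s\bar Z_m$. Choose one $\delta>0$ for which Lemma 4(c) holds with both $u=\kappa_1$ and $u=\kappa_2$. Say that $z_m$ is *near* a cone $W$ if $\operatorname{dist}(z_m,W)<\|z_m\|^{1+\delta}$. By the LIL, for large $m$ this implies that $\operatorname{dist}(S_m,W)\le m^{1/2-\delta/4}$.

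The cone $W(\kappa_2)$ has codimension at least three. By Lemma 6(a), $z_m$ is eventually not near it, and so

$$e(z_m)\le(\kappa_2+o(1))\|z_m\|^\gamma.$$

The cone $W(\kappa_1)$ has codimension at least two. If $z_m$ is near it, Lemma 6(b) gives $\|z_m\|\le s^2t_2(m)$. If not, Lemma 4(c) gives $e(z_m)\le(\kappa_1+\|z_m\|^\delta)\|z_m\|^\gamma$, and the LIL gives $\|z_m\|\le s^2t_1(m)$. From (2.3), for all large $m$,

$$\Delta(a_m)\le s^{1+2\gamma}\max\Big\{(\kappa_2+o(1))t_2(m)^\gamma,\ \ \kappa_1t_1(m)^\gamma+Ct_1(m)^{\gamma+\delta}\Big\}.$$

Now $t_2=o(t_1)$ and $t_1^{\gamma+\delta}=o(t_2^\gamma)$. Letting $s\downarrow1$ proves both upper bounds. □

Under quadratic growth the finiteness condition is automatic, whatever the shape of $\mathcal A^*$.

**Corollary 1.** Assume (F) with locally Lipschitz $f_j$, and suppose that $\Delta(a)\ge C^{-1}\operatorname{dist}(a,\mathcal A^*)^2$ near $\mathcal A^*$. Then either $\Delta(a_m)=O(m^{-1-\delta})$ almost surely for some $\delta>0$, or one of the sequences

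$$\frac{m\Delta(a_m)}{\log\log m},\qquad\frac{m\Delta(a_m)}{\log\log\log m}$$

almost surely has a finite, positive and nonrandom upper limit.

**Proof.** By (2.5), $e(z)\le C\|z\|e(z)^{1/2}$, so $e(z)\le C\|z\|^2$. Thus either $\gamma>2$, or $\gamma=2$ and $\kappa_2<\infty$. Apply Theorem 1 in the first case and Theorem 2 in the second. □

We return to the setting of (1.1), where the constants can be computed. Suppose that $a_1^*,\dots,a_N^*$ are interior points of $\mathcal A$, and put

$$\xi_j=[L(\cdot,a_j^*)-L(\cdot,a_1^*)]w,\qquad\eta_j=\nabla L(\cdot,a_j^*)w,\qquad Q_j=\nabla^2\rho(a_j^*).$$

The convex hull of the $\xi_j$ is a polytope in $L^2(H)$. Let $F_j$ be its smallest face containing $\xi_j$, and let $d_j=\dim F_j$. Let $T_j$ be the closed convex cone generated by $\xi_i-\xi_j$, $1\le i\le N$. Define

$$\mu_j=\max_{v^\top Q_jv=1}\operatorname{dist}_{L^2(H)}(v^\top\eta_j,T_j)^2,\qquad\mu^{(c)}=\max\{\mu_j:d_j\le c\}.$$

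**Theorem 3.** Assume (S) with $\nu=2$ and with interior Bayesian actions, so that each $Q_j$ is positive definite. The following hold for almost all $\omega$.

(i) If $\mu^{(1)}>0$, then

$$\limsup_{m\to\infty}\frac{m[r(a_m)-r^*]}{\log\log m}=\frac{\mu^{(1)}}{\mathrm M_x}.$$

(ii) If $\mu^{(1)}=0<\mu^{(2)}$, then

$$\limsup_{m\to\infty}\frac{m[r(a_m)-r^*]}{\log\log\log m}=\frac{\mu^{(2)}}{\mathrm M_x}.$$

(iii) If $\mu^{(2)}=0$, then $a_m\in\mathcal A^*$ for all large $m$.

**Remark.** For $N=1$, $\mu^{(1)}$ is the largest eigenvalue of $Q_1^{-1}\int\eta_1\eta_1^\top dH$, the constant given by the classical LIL. For $N>1$, competition between the Bayesian actions can change the constant, the logarithmic factor, and whether any error persists.

**Proof.** Identify $\mathbf R^D$ with the span of the $\xi_j$ and the components of the $\eta_j$, through the isometry $z\mapsto\langle z,Z\rangle$. In Lemma 1,

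$$g(a_j^*+v)=\tfrac12v^\top Q_jv,\qquad\phi(a_j^*+v)=\xi_j+v^\top\eta_j.$$

Put $G_j(z)=\frac12\langle z,\eta_j\rangle^\top Q_j^{-1}\langle z,\eta_j\rangle$, where the inner product with $\eta_j$ is taken componentwise. Minimizing over $v$ shows that for small $z$,

$$e(z)=\max\{G_j(z):j\text{ minimizes }\langle z,\xi_j\rangle-G_j(z)\}.\tag{4.1}$$

In particular, $q\ge2$.

Let $\mathcal N_j=\{h:\langle h,\xi_i-\xi_j\rangle\ge0\text{ for all }i\}$. This normal cone spans the subspace $V_j=(F_j-\xi_j)^\perp$, which has codimension $d_j$. We claim that

$$J_2(h)=\max\{G_j(h):h\in\mathcal N_j\}.$$

Indeed, for small $t$ and $h'$ near $h$, only indices with $h\in\mathcal N_j$ can be minimizers in (4.1) at $z=th'$. When $h'=h$, the minimizers are those among them with the largest $G_j(h)$.

By duality for closed convex cones,

$$\max\{-\langle h,y\rangle:h\in\mathcal N_j,\ \|h\|\le1\}=\operatorname{dist}(y,T_j).$$

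Also $2G_j(h)=\max_{v^\top Q_jv=1}\langle h,v^\top\eta_j\rangle^2$. Hence the maximum of $G_j$ on the part of $\mathcal N_j$ in the unit ball is $\mu_j/2$.

For $u\ge0$, the set $\{h\in\mathcal N_j:G_j(h)>u\|h\|^2\}$ is relatively open in the convex set $\mathcal N_j$. It has codimension $d_j$ if $u<\mu_j/2$ and is empty otherwise. Thus $\mu^{(2)}>0$ implies that $\gamma=2$ and $\kappa_c=\mu^{(c)}/2$. Theorem 2 gives (i) and (ii).

For (iii), put $z=2\bar Z_m$ and let $j$ attain (4.1). Then $\langle z,\xi_j-\xi_i\rangle\le G_j(z)$ for every $i$. Since $\xi_j$ lies in the relative interior of $F_j$, it is a convex combination, with positive weights, of all the $\xi_i\in F_j$. It follows that $|\langle z,\xi_j-\xi_i\rangle|\le CG_j(z)$ for these $i$. Therefore

$$\operatorname{dist}(z,V_j)\le CG_j(z).\tag{4.2}$$

By the LIL, (4.2) gives $\operatorname{dist}(S_m,V_j)=O(\log\log m)$. Lemma 6(a) then shows that $d_j\le2$ for large $m$.

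For such $j$ we have $\mu_j=0$. The linear map $h\mapsto\langle h,\eta_j\rangle$ therefore vanishes on $\mathcal N_j$, and hence on $V_j$. Using (4.2) again,

$$G_j(z)\le C\operatorname{dist}(z,V_j)^2\le CG_j(z)^2.$$

Since $G_j(z)\to0$, this forces $e(z)=G_j(z)=0$ for large $m$. By (2.3), $\Delta(a_m)=0$. □

In the following examples $l_x=1$, $\Pi=H$, and the coordinates of $\theta$ are independent symmetric signs. We take $Z=\theta$.

**Example 1.** Let $d\ge1$, let $\nu\ge2$ be even, and let $\mathcal A=\bigcup_{j=-d}^d[j-\frac13,j+\frac13]$. For $|v|\le\frac13$ and $1\le j\le d$, put

$$L(\theta,v)=2+v^\nu/\nu+v\theta^{(0)},\qquad L(\theta,\pm j+v)=2+v^2/2\pm\theta^{(j)}.$$

The Bayesian actions are the integers in $\mathcal A$. Put $\alpha=\nu/(\nu-1)$. For small $z$, we have $e(z)=|z_0|^\alpha/\nu$ if $(1-1/\nu)|z_0|^\alpha\ge\max_{j\ge1}|z_j|$, and $e(z)=0$ otherwise. Thus $q=\alpha$ on the $z_0$-axis, which has codimension $d$, and $q=\infty$ elsewhere.

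For $d=1$ or $d=2$, Theorem 2 gives, almost surely,

$$\limsup_{m\to\infty}\Big(\frac m{2\lambda_d(m)}\Big)^{\alpha/2}[r(a_m)-r^*]=\frac1\nu.$$

For $d\ge3$, $a_m$ is eventually a Bayesian action. With $\nu=2$, all three cases of Theorem 3 occur. For every $d$, the central limit theorem gives $\Pr\{a_m\in\mathcal A^*\}\to1$, so a limiting distribution cannot distinguish these rates.

**Example 2.** The condition $\kappa_2<\infty$ can fail. Take actions $(u,y)\in\mathbf R^3\times\mathbf R$ with $\|u\|\le1$ and $|y|\le1$. Write $\theta=(\theta^{(0)},\theta',\theta^{(4)})$ with $\theta'\in\mathbf R^3$, and put

$$L(\theta,(u,y))=4+y^2(\|u\|^2+y^2)+y\theta^{(0)}+u^\top\theta'+\tfrac12\|u\|^2\theta^{(4)}.$$

Let $h=(h_0,h',h_4)$ with $h'\ne0$. The function $u^\top h'+\frac12h_4\|u\|^2$ has a unique minimizer $u(h)\ne0$ on the unit ball. As $t\downarrow0$ and $\tilde h\to h$, the actions attaining $e(t\tilde h)$ converge to $(u(h),0)$. Minimizing over $y$ gives $J_2(h)=h_0^2/(4\|u(h)\|^2)$. Since $\{h'=0\}$ has codimension three, $\gamma=2$.

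On the open set $\{h_4>\|h'\|>0\}$ we have $J_2(h)=h_0^2h_4^2/(4\|h'\|^2)$, so $\kappa_1=\kappa_2=\infty$. By (3.1), almost surely

$$\limsup_{m\to\infty}\frac{m\Delta(a_m)}{\log\log m}=\infty,$$

while Theorem 1 gives $\Delta(a_m)=O(m^{-1}(\log m)^B)$. When $\gamma\le2$ and $\kappa_2=\infty$, our results determine the power of $m$ but leave the logarithmic factor open.

## References

Arcones, M. A. (1997). The law of the iterated logarithm for a triangular array of empirical processes. *Electron. J. Probab.* **2**, no. 5, 1-39.

Banholzer, D., Fliege, J. and Werner, R. (2022). On rates of convergence for sample average approximations in the almost sure sense and in mean. *Math. Program.* **191**, 307-345.

Blanchard, M. and Jaffe, A. Q. (2022). Fréchet mean set estimation in the Hausdorff metric, via relaxation. arXiv:2212.12057.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer, Berlin.

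de Acosta, A. (1983). A new proof of the Hartman-Wintner law of the iterated logarithm. *Ann. Probab.* **11**, 270-276.

Dvoretzky, A. and Erdős, P. (1951). Some problems on random walk in space. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 353-367.

Einmahl, U. and Li, D. (2008). Characterization of LIL behavior in Banach space. *Trans. Amer. Math. Soc.* **360**, 6677-6693.

Erdős, P. and Taylor, S. J. (1960). Some problems concerning the structure of random walk paths. *Acta Math. Acad. Sci. Hungar.* **11**, 137-162.

He, X. and Wang, G. (1995). Law of the iterated logarithm and invariance principle for M-estimators. *Proc. Amer. Math. Soc.* **123**, 563-573.

Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Ann. Math. Statist.* **40**, 633-643.

Kloek, T. and van Dijk, H. K. (1978). Bayesian estimates of equation system parameters: an application of integration by Monte Carlo. *Econometrica* **46**, 1-19.

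Kurdyka, K. (1992). On a subanalytic stratification satisfying a Whitney property with exponent 1. In *Real Algebraic Geometry*, Lecture Notes in Math. **1524**, 316-322. Springer, Berlin.

Nguyen, H. D., Westerhout, J. and Guo, X. (2026). On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153.

Shao, J. (1988). Monte Carlo approximations in Bayesian decision theory, Part III: limiting behavior of Monte Carlo approximations. Technical Report 88-65C, Department of Statistics, Purdue University.

Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Ann. Oper. Res.* **30**, 169-186.

Spitzer, F. (1958). Some theorems concerning 2-dimensional Brownian motion. *Trans. Amer. Math. Soc.* **87**, 187-197.

Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* **36**, 546-551.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* **84**, 497-540.

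Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, Cambridge.
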